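# ReTrack: The Top Eigenvector of a Kernel Matrix with Near-Optimal Dependence on the Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel density estimation makes it possible to approximate the top eigenvector of an $n\times n$ kernel matrix without forming the matrix. This paper determines how the cost of this approach depends on the relative error $\epsilon$. The best known method, the noisy power method, uses $O(\epsilon^{-1}\log n)$ one-sided matrix-vector products of precision $\Theta(\epsilon)$. It was open whether adaptive queries can reduce this number. We give an algorithm, `ReTrack`, that needs $O(\epsilon^{-1/2}\log n)$ such products. Most of them can be coarse, so that together they cost as much as one accurate product, up to logarithms. With direct access to density queries and entries, `ReTrack` needs only $\tilde O(n/\epsilon)$ queries, whose relative precision does not depend on $\epsilon$. We prove a lower bound that matches this up to logarithms. For the Gaussian kernel in dimension $d$, the running time drops from about $dn^{1.173}/\epsilon^{3.173}$ to about $d(n/\epsilon)^{1.173}$.

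## 1 Introduction

The leading eigenvector of a kernel matrix is a basic object in kernel principal component analysis and other spectral methods. Writing the matrix down takes quadratic time. A line of work therefore accesses it through data structures for kernel density estimation (KDE) (Backurs et al., 2021; Bakshi et al., 2023; Shah et al., 2025).

In this setting we are given points $a_1,\dots,a_n\in\mathbb R^d$, which define $K_{ij}=k(a_i,a_j)$. Writing $\lambda$ for the largest eigenvalue of $K$, we want a unit vector $u$ with
$$u^\top Ku\ge(1-\epsilon)\lambda. \tag{1.1}$$
Entry sampling alone gives additive error $\epsilon n$ (Swartworth and Woodruff, 2025; Menand and Waingarten, 2026; Bhattacharjee et al., 2026). This is much weaker, since $\lambda$ can be a constant.

The established method for (1.1) is the noisy power method, with each product computed by KDE. Let $p$ be the KDE exponent of the kernel, which is $0.173+o(1)$ for the Gaussian kernel (Charikar et al., 2020). Backurs et al. (2021) obtained time $\tilde O(dn^{1+p}/\epsilon^{7+4p})$, and Shah et al. (2025) improved it to $\tilde O(dn^{1+p}/\epsilon^{3+p})$. The latter paper also shows that the method needs products of precision $O(\epsilon)$, and that it needs $\Omega(\epsilon^{-1}\log n)$ of them however its iterates are post-processed. It leaves open whether this lower bound holds for general adaptive sequences of queries (Shah et al., 2025, Section 2.2).

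Standard acceleration does not answer the question. Analyses of noisy power iterations, with or without momentum, ask that the error along the top eigenvector be small compared with the current overlap (Hardt and Price, 2014; Xu and Li, 2022). That overlap can be $n^{-1/2}$, far below the error. The kernel power method survives only because its errors are entrywise nonnegative. Momentum introduces subtractions and loses this property.

In this paper we work with the resolvent $(zI-K)^{-1}$ and follow it as $z$ decreases to $\lambda$. We call the resulting algorithm Resolvent Tracking (`ReTrack`). Our contributions are the following.

1. We answer the question of Shah et al. (2025) in the negative. With their oracle at precision $\Theta(\epsilon)$, $O(\epsilon^{-1/2}\log n)$ adaptive products suffice. If precision $\delta$ is priced at $\delta^{-2}$, as in KDE, the total price is $\tilde O(\epsilon^{-2})$. This price is optimal up to logarithms.
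2. We show that $\tilde O(n/\epsilon)$ density queries of relative precision $1/\log n$, and as many entries, give a spectral approximation of the resolvent. This solves (1.1) in time $\tilde O(d(n/\epsilon)^{1+p})$, a saving of $\epsilon^{-2}$.
3. We prove that every algorithm based on density queries and entries pays $\Omega(n/(\epsilon\log^2n))$. Hence the complexity of (1.1) in this model is $\tilde\Theta(n/\epsilon)$.

## 2 Notation

This section fixes the notation, the two access models, and two results that we quote.

### 2.1 Notation

Inequalities and maxima of vectors are entrywise. We write $x_+=\max\{x,0\}$ and $x_-=(-x)_+$. The norm $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf e_i$ is a coordinate vector, and $\mathbf 1$ is the all-ones vector. We assume $n\ge4$ and $0<\epsilon\le1/2$, and we count exact arithmetic operations. The notation $\tilde O$ hides powers of $\log(n/\epsilon)$. "With high probability" means with probability $1-n^{-C}$ for any fixed $C$.

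**Definition 1.** A *kernel matrix* is a symmetric positive semi-definite matrix $K\in[0,1]^{n\times n}$ with unit diagonal. For a shift $z>\lambda$, put
$$\Delta=z-\lambda,\qquad M=zI-K,\qquad G=M^{-1},\qquad g_i=G_{ii}.$$
A pair $(z,\tau)$ is *admissible* if $\tau\le\Delta\le2\tau$ and $\kappa:=z/\tau\le7/\epsilon$.

Note that $1\le\lambda\le n$ and $\Delta I\preceq M\preceq zI$. Thus $1/z\le g_i\le1/\Delta$.

### 2.2 Access to the Kernel Matrix

**Product model** (Backurs et al., 2021; Shah et al., 2025). For $x\ge0$ and $\delta\in(0,1)$, the call $\mathrm{Mul}(x,\delta)$ returns some $y$ with
$$y\ge Kx,\qquad\|y-Kx\|\le\delta\|Kx\|.$$
The error may be adversarial. The *price* of the call is $\delta^{-2}$. For a signed vector $h$, let $\mathrm{Mul}^\pm(h,\delta)=\mathrm{Mul}(h_+,\delta/2)-\mathrm{Mul}(h_-,\delta/2)$. Then
$$\|\mathrm{Mul}^\pm(h,\delta)-Kh\|\le\delta\lambda\|h\|. \tag{2.1}$$

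**Density model.** An entry of $K$ can be read at price $1$. At price $\delta^{-2}$, with $\delta\in(0,1]$, the call $\mathrm{Den}(i,S,\delta,\mu)$ returns some $D$ with
$$\sum_{j\in S}K_{ij}\le D\le(1+\delta)\sum_{j\in S}K_{ij}+\mu|S|.$$
A kernel has *KDE exponent* $p$ if it can be evaluated in time $O(d)$ and has a data structure for any set $S$ with the following guarantees. It is built in time $\tilde O(d|S|\delta^{-2}\mu^{-p})$, and it answers each call correctly with high probability in time $\tilde O(d\delta^{-2}\mu^{-p})$.

**Proposition 1** (Tropp, 2012). *Let $X_k$ be independent, centered, symmetric $n\times n$ random matrices with $\|X_k\|\le R$ and $\|\sum_k\mathbb EX_k^2\|\le V$. Then*
$$\Pr\Big[\big\|\textstyle\sum_kX_k\big\|\ge\eta\Big]\le2n\exp\Big(-\frac{\eta^2/2}{V+R\eta/3}\Big).$$

**Proposition 2** (Spielman and Teng, 2014). *Let $S\succ0$ be a symmetric diagonally dominant $n\times n$ matrix with $m$ nonzeros. Given $b$ and $\zeta\in(0,1/2)$, one can with high probability compute $x$ with $\|x-S^{-1}b\|_S\le\zeta\|S^{-1}b\|_S$ in time $m\log^{O(1)}(n)\log(1/\zeta)$. Here $\|x\|_S^2=x^\top Sx$.*

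## 3 Resolvent Tracking

We first list the algorithm and then explain it. Throughout, $\omega=1/15000$.

> **Algorithm 1: `ReTrack`**
>
> **Input:** $\epsilon$ and a bound $\Lambda\ge\lambda$. Set $z=2\Lambda$ and $\tau=\Lambda$. In the density model, take $\Lambda=n$ and let every $w_i^2$ be the power of $4$ in $[1/n,4/n)$. Repeat the following stage.
> 1. *Product model:* set $(u,\hat\Delta)=\mathrm{Invert}(K,z,\tau)$.
>
>    *Density model:* set $\tilde K=\mathrm{Sparsify}(z,\tau,w,0.01)$ and $(u,\hat\Delta)=\mathrm{Invert}(\tilde K,z,0.99\tau)$. Compute $\hat g_i$ within $10\%$ of $((zI-\tilde K)^{-1})_{ii}$. Reset $w_i^2$ to the power of $4$ in $[3\hat g_i,12\hat g_i)$.
> 2. If $\tau\le\epsilon z/2$, **output** $u$ and $\hat\lambda=z-\hat\Delta$.
> 3. Set $z\leftarrow z-\hat\Delta/2$ and $\tau\leftarrow\hat\Delta/3$.

> **Algorithm 2: $\mathrm{Invert}(B,z,\tau)$**
>
> Set $b_0=\mathbf 1/\sqrt n$. For $t=0,\dots,\lceil6\ln n\rceil-1$:
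> 1. Find $x_t\ge0$ with $\|(zI-B)x_t-b_t\|\le10^{-3}$.
> 2. Find $y_t\ge Bx_t$ with $\|y_t-Bx_t\|\le10^{-3}$.
> 3. Set $r_t=(b_t-zx_t+y_t)_+$, and let $b_{t+1}$ be $x_t+r_t/\tau$ scaled to unit length.
>
> **Output:** $u=x/\|x\|$ and $\hat\Delta=1/\|x\|$, where $x$ is the longest $x_t$.

In the product model, Step 1 of Invert is carried out by the next two routines.

> **Algorithm 3: $\mathrm{Solve}(b)$**
>
> Set $x_0=0$, $c_0=-b$, $m=\lceil\log_2\kappa\rceil$, $\alpha_k=2^k\tau$ and $\beta_k=z+\alpha_k-\tau$. For $k=0,\dots,m-1$:
> 1. Set $h_k=\mathrm{Accel}(\alpha_k,\beta_k,c_k,x_k)$ and $x_{k+1}=x_k+h_k$.
> 2. Set $c_{k+1}=c_k+\beta_kh_k-\mathrm{Mul}^\pm\big(h_k,\omega\alpha_k/(2\beta_k)\big)$.
>
> **Output:** $x_m$.

> **Algorithm 4: $\mathrm{Accel}(\alpha,\beta,c,x)$**
>
> Set $q=\sqrt{\alpha/\beta}$, $J=\lfloor\log_2(1/q)\rfloor$, $\delta_0=\omega q^2/100$, $T=\lceil(2/q)\ln(4/\omega^2)\rceil$ and $h_{-1}=h_0=0$. For $t=0,\dots,T-1$:
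> 1. Set $y_t=h_t+\frac{1-q}{1+q}(h_t-h_{t-1})$.
> 2. If $2^J$ divides $t$, set $\hat y_t=\mathrm{Mul}^\pm(y_t,\delta_0)$. Otherwise let $2^j$ be the largest power of two dividing $t$, and set
> $$\hat y_t=\hat y_{t-2^j}+\mathrm{Mul}^\pm\big(y_t-y_{t-2^j},\,2^{(J-j)/2}\delta_0\big).$$
> 3. Set $h_{t+1}=\max\{(\hat y_t-c)/\beta,\,-x\}$.
>
> **Output:** $h_T$.

In the density model, Invert runs on an explicit sparse matrix.

> **Algorithm 5: $\mathrm{Sparsify}(z,\tau,w,\eta)$**
>
> Set $\ell=\lceil\log_2n\rceil$, $\mu=\epsilon/(7n)$ and $\gamma=\eta/(C_0\sqrt\kappa\log n)$, for a large constant $C_0$.
> 1. Group the indices by their weight $w_j$, and build a balanced binary tree on each group. For a node $S$ with common weight $w_S$, compute on demand, and store,
> $$U_i(S)=w_iw_S\big(\mathrm{Den}(i,S,1/\ell,\mu/\ell)+\mu|S|\big).$$
> 2. Let $\mathcal P_i(\theta)$ be the partition obtained from the roots by repeatedly splitting each non-singleton node with $U_i(S)>\theta/2$. Let $\theta_i$ be the first $\theta$ among $\gamma,\gamma/2,\gamma/4,\dots$ with $\theta^2|\mathcal P_i(\theta)|\le\gamma^2$.
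> 3. Keep each pair $i<j$ independently with probability
> $$\pi_{ij}=\min\Big\{1,\frac{w_iw_jK_{ij}}{\min\{\theta_i,\theta_j\}}\Big\}.$$
>
> **Output:** the symmetric matrix $\tilde K$ with unit diagonal, entries $K_{ij}/\pi_{ij}$ on kept pairs, and zeros elsewhere.

### 3.1 Main Idea

The outer loop is shift-and-invert with a shrinking shift (Garber et al., 2016). Each stage needs only constant accuracy for the resolvent. The difficulty is to reach that accuracy with coarse information about $K$.

In the product model, the accelerated solver is allowed to erase the component along the top eigenvector. We only require that its output $x$ be nonnegative and have a small residual. One nonnegative product then bounds $b-Mx$ from above in every coordinate. Adding back the positive part of this bound restores whatever was erased, and it barely changes the norm.

To reduce the price, we multiply $K$ by increments, so that the error scales with the increment. This is the tracking update of decentralized optimization (Qu and Li, 2018), which Ye and Zhang (2021) applied to power iterations. We arrange the increments dyadically, as in the binary counter of Dwork et al. (2010). Accel is otherwise Nesterov's projected method (Nesterov, 2004). Solve obtains a small residual by the recursive regularization of Allen-Zhu (2018).

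In the density model, entry sampling with error $\epsilon\lambda$ in spectral norm would call for about $n/\epsilon^2$ entries. We instead measure the error relative to $M$. The key fact is that, after $O(n/\epsilon)$ entries are removed, the matrix with entries $\sqrt{g_ig_j}K_{ij}$ has norm at most $2$. This makes the $g_i$ suitable sampling weights. They change by a constant factor per stage, so each sparse matrix supplies the weights for the next.

Chains of sparsifiers with decreasing regularization appear in Kapralov et al. (2014). Sampling by row sums appears in Achlioptas et al. (2013), and sampling from a tree of KDE structures appears in Bakshi et al. (2023).

### 3.2 Main Result

The first two lemmas describe one stage in each model.

**Lemma 1.** *Let $(z,\tau)$ be admissible and let $b\ge0$ be a unit vector. Then $\mathrm{Solve}(b)$ returns $x\ge0$ with $\|Mx-b\|\le10^{-3}$. It makes $O(\sqrt\kappa)$ calls to $\mathrm{Mul}$, each with $\delta=\Omega(1/\kappa)$, at total price $O(\kappa^2\log2\kappa)$.*

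**Lemma 2.** *Let $\epsilon\ge1/n$ and $\eta\in(0,1)$. Let $(z,\tau)$ be admissible, and let the $w_i$ be powers of two with $g_i\le w_i^2\le16g_i$. With high probability, $\mathrm{Sparsify}$ returns an entrywise nonnegative $\tilde K$ with*
$$(1-\eta)M\preceq zI-\tilde K\preceq(1+\eta)M. \tag{3.1}$$
*The numbers of nonzeros, density queries, entry reads and other operations are all $\tilde O(n\kappa/\eta^2)$.*

**Remark 1.** By the min-max principle, (3.1) gives $|\lambda_k(\tilde K)-\lambda_k(K)|\le\eta(z-\lambda_k(K))$ for every $k$. In the last stage, all eigenvalues within $O(\epsilon\lambda)$ of the top are therefore preserved up to $O(\epsilon\lambda)$.

Summing over the stages gives the two upper bounds.

**Theorem 1.** *In the product model, `ReTrack`, started from a suitably computed $\Lambda$, deterministically outputs a unit vector $u\ge0$ satisfying (1.1) and a number $\hat\lambda$ with $|\hat\lambda-\lambda|\le\epsilon\lambda$. In total it makes*
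$$O(\epsilon^{-1/2}\log n)$$
*calls to $\mathrm{Mul}$. Every call has $\delta\ge c\epsilon$ for an absolute constant $c>0$, and the total price is $O(\epsilon^{-2}\log(1/\epsilon)\log n)$.*

**Theorem 2.** *Let $\epsilon\ge1/n$. In the density model, with high probability, `ReTrack` outputs $u$ and $\hat\lambda$ with the same guarantees. It uses $\tilde O(n/\epsilon)$ entries and density queries, all with $\delta=1/\lceil\log_2n\rceil$. For a kernel with KDE exponent $p$, its running time is*
$$\tilde O\big(d\,(n/\epsilon)^{1+p}\big).$$

Both prices are optimal up to logarithms.

**Theorem 3.** *Let $\epsilon\le1/100$. Consider a randomized algorithm that achieves (1.1) with probability at least $2/3$, for every kernel matrix and every oracle giving valid answers.*

*(a) In the product model, its worst-case price is at least $1/(16\epsilon^2)$.*

*(b) In the density model, if $\epsilon\ge C\log n/n$ for a large constant $C$, its worst-case price is $\Omega(n/(\epsilon\log^2n))$. This holds even if $\mu=0$ and the queried sums may carry arbitrary nonnegative weights.*

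**Remark 2.** An oracle of fixed precision $c\epsilon$ can answer every call in Theorem 1. So the $\Omega(\epsilon^{-1}\log n)$ bound of Shah et al. (2025) does not extend to adaptive queries. For the Gaussian kernel, their running time is subquadratic down to $\epsilon\approx n^{-0.26}$. Theorem 2 is subquadratic down to $\epsilon\approx n^{-0.70}$.

**Remark 3.** Theorem 3 concerns black-box access to general kernel matrices. It is not a time lower bound for algorithms that use the coordinates of the points. We also do not claim that the number of calls in Theorem 1 is optimal, only their total price.

## 4 Convergence Analysis

We now prove these results, starting with a decomposition of $K$ that is used only in the analysis.

### 4.1 Light and Heavy Entries

Take a Perron vector on each irreducible block of $K$. Together they form a vector $\nu>0$ with $K\nu\le\lambda\nu$. Call an ordered pair $(i,j)$ *light* if
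$$i\ne j,\qquad K_{ij}\nu_j/\nu_i\le\Delta,\qquad K_{ij}\nu_i/\nu_j\le\Delta,$$
and *heavy* otherwise. Let $L$ be the symmetric matrix that keeps only the light entries of $K$. Let $n_i$ be the number of heavy pairs in row $i$.

For the weights of Algorithm 5, put
$$N_{ij}=w_iw_jK_{ij},\qquad\bar N_{ij}=w_iw_j(K_{ij}+\mu),\qquad\sigma_i=\sum_{j:(i,j)\text{ light}}\bar N_{ij}.$$
With $\bar N_i(S)=\sum_{j\in S}\bar N_{ij}$, valid density answers satisfy
$$\bar N_i(S)\le U_i(S)\le(1+1/\ell)\bar N_i(S). \tag{4.1}$$

### 4.2 Sketch of Proof

Lemma 3 shows that Invert estimates $\Delta$ well enough to roughly halve it. Lemma 4 shows that tracked products preserve acceleration, and Lemma 1 follows by applying it with growing regularization.

For the density model, Lemma 5 bounds $\sum_in_i$ and $\sum_i\sigma_i^2$. Lemma 6 bounds the work in row $i$ by $n_i$ and $\sigma_i^2$, although the algorithm never learns which pairs are heavy. The thresholds $\theta_i$ control the variance in each row, and Proposition 1 then yields Lemma 2. Lemma 7 handles the linear algebra on $\tilde K$.

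### 4.3 Main Lemmas

The proofs of these lemmas are in Appendix A. We begin with inverse iteration.

**Lemma 3.** *Let $B$ be symmetric and entrywise nonnegative. Suppose $\Delta_B=z-\lambda_{\max}(B)$ satisfies $0<\tau\le\Delta_B\le3\tau$. Then $\mathrm{Invert}(B,z,\tau)$ returns $u\ge0$ and $\hat\Delta$ with*
$$0.99\Delta_B\le\hat\Delta\le1.12\Delta_B,\qquad u^\top(zI-B)u\le1.12\Delta_B.$$

Next we analyze acceleration with tracked products.

**Lemma 4.** *Let $x\ge0$ and $A=\beta I-K\succeq\alpha I$ with $\alpha>0$. Let $\phi(h)=c^\top h+\frac12h^\top Ah$, and let $\phi^*$ be its minimum over $h\ge-x$. Then $\mathrm{Accel}$ returns $h\ge-x$ with*
$$\phi(h)-\phi^*\le\omega^2(\phi(0)-\phi^*).$$
*It makes $O(1/q)$ calls, each with $\delta=\Omega(q^2)$, at total price $O(q^{-4}\log(2/q))$.*

The next lemma is the reason that $1/\epsilon$ samples per row suffice.

**Lemma 5.** *We have $\sum_in_i\le2nz/\Delta$ and $\|\mathrm{diag}(g)^{1/2}L\,\mathrm{diag}(g)^{1/2}\|\le2$.*

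We then bound the cost of sampling.

**Lemma 6.** *Let $k_0$ be the number of groups in Algorithm 5. Then*
$$|\mathcal P_i(\theta_i)|\le8k_0+8\ell n_i+64\ell^2\sigma_i^2/\gamma^2.$$
*Steps 2 and 3 can be carried out exactly. With high probability they take $\tilde O(\sum_i|\mathcal P_i(\theta_i)|)$ queries, entry reads and operations.*

The last lemma combines the M-matrix scaling of Ahmadinejad et al. (2019) with the random projection of Spielman and Srivastava (2011). We include a proof for completeness.

**Lemma 7.** *Let $B$ be an explicit symmetric nonnegative matrix with $m$ nonzeros. Suppose $z-\lambda_{\max}(B)\ge\tau>0$ and $z/\tau\le n^{O(1)}$. With high probability, each of the following takes time $\tilde O(m+n)$: Step 1 of $\mathrm{Invert}$, and estimating all diagonal entries of $(zI-B)^{-1}$ within $10\%$.*

### 4.4 Proof of Main Results

**Proof of Lemma 1.** Let $A_k=\beta_kI-K$, so that $\alpha_kI\preceq A_k\preceq\beta_kI$. Let $\zeta_k$ be the product returned in Step 2 minus $Kh_k$. Define
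$$F_0(x)=\tfrac12x^\top Mx-b^\top x,\qquad F_{k+1}(x)=F_k(x)-\zeta_k^\top(x-x_{k+1})+\tfrac{\alpha_k}2\|x-x_{k+1}\|^2.$$
By induction, $F_k$ has Hessian $A_k$ and $\nabla F_k(x_k)=c_k$. Put
$$\Gamma_k=F_k(x_k)-\min_{x\ge0}F_k(x),\qquad R_k=\sqrt{2\alpha_k\Gamma_k}.$$
Since $\Gamma_0\le\frac12b^\top Gb\le1/(2\tau)$, we have $R_0\le1$.

By Lemma 4, $x_{k+1}\ge0$ and $F_k(x_{k+1})-\min_{x\ge0}F_k\le\omega^2\Gamma_k$. By strong convexity, both $x_k$ and $x_{k+1}$ lie within $R_k/\alpha_k$ of the constrained minimizer. With (2.1), this gives
$$\|h_k\|\le2R_k/\alpha_k,\qquad\|\zeta_k\|\le\omega R_k.$$
Moreover $F_{k+1}(x_{k+1})=F_k(x_{k+1})$, and $F_{k+1}\ge F_k-\|\zeta_k\|^2/(2\alpha_k)$ everywhere. Hence $\Gamma_{k+1}\le2\omega^2\Gamma_k$, and so $R_k\le(2\omega)^k$.

Let $\rho=b-Mx_m$. Then $\nabla F_m(x_m)=-\rho+\xi$, where
$$\xi=\sum_{k<m}\big(\alpha_k(x_m-x_{k+1})-\zeta_k\big)=\sum_{k=1}^{m-1}(\alpha_k-\tau)h_k-\sum_{k<m}\zeta_k.$$
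Thus $\|\xi\|\le5\omega/(1-2\omega)\le6\omega$. The point
$$x_m+\rho/\beta_m=\big((\beta_m-z)x_m+Kx_m+b\big)/\beta_m$$
is nonnegative. Comparing $F_m$ at this point and at $x_m$ gives
$$\beta_m\Gamma_m\ge\tfrac12\|\rho\|^2-\|\xi\|\,\|\rho\|.$$
Since $m\ge1$ and $\beta_m\le2\alpha_m$, we conclude that
$$\|\rho\|\le2\|\xi\|+\sqrt{2\beta_m\Gamma_m}\le12\omega+\sqrt2R_m\le15\omega=10^{-3}.$$

Finally, $\beta_k/\alpha_k\le2^{1-k}\kappa$ for $k<m$. The costs in Lemma 4 and in Step 2 therefore sum geometrically to the stated bounds. ∎

**Proof of Lemma 2.** *Cost.* Since $1/z\le w_i^2\le16/\tau$, we have $k_0=O(\log2\kappa)$. Let $W=\mathrm{diag}(w)$. Lemma 5 gives $\sum_in_i\le2n\kappa$ and $\|WLW\|\le32$. Also $\Delta\ge\epsilon z/7\ge\mu n$, so $\mu\|w\|^2\le16\mu n/\Delta\le16$. Therefore
$$\sum_i\sigma_i^2\le\|(WLW+\mu ww^\top)\mathbf 1\|^2\le48^2n.$$
By Lemma 6, the cost is $\tilde O(n\kappa+n/\gamma^2)=\tilde O(n\kappa/\eta^2)$.

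*Accuracy.* Fix the thresholds, and let $V_{ij}$ be the variance of $\tilde K_{ij}$. Only pairs with $0<\pi_{ij}<1$ are random. For such a pair, $N_{ij}<\min\{\theta_i,\theta_j\}$, and
$$w_iw_j|\tilde K_{ij}-K_{ij}|\le\gamma,\qquad w_i^2w_j^2V_{ij}\le N_{ij}\min\{\theta_i,\theta_j\}\le\theta_i\min\{N_{ij},\theta_i\}.$$
Each piece of $\mathcal P_i(\theta_i)$ contributes at most $\theta_i$ to $\sum_j\min\{N_{ij},\theta_i\}$. Hence
$$\sum_jV_{ij}g_j\le\sum_jV_{ij}w_j^2\le\frac{\theta_i^2|\mathcal P_i(\theta_i)|}{w_i^2}\le\gamma^2z. \tag{4.2}$$

Let $E_{ij}=\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top$ and $X_{ij}=(\tilde K_{ij}-K_{ij})G^{1/2}E_{ij}G^{1/2}$. These matrices are independent and centered for $i<j$, and
$$\|X_{ij}\|\le2\sqrt{g_ig_j}\,|\tilde K_{ij}-K_{ij}|\le2\gamma.$$
Since $G_{ij}^2\le g_ig_j$,
$$E_{ij}GE_{ij}=g_j\mathbf e_i\mathbf e_i^\top+g_i\mathbf e_j\mathbf e_j^\top+G_{ij}E_{ij}\preceq2\big(g_j\mathbf e_i\mathbf e_i^\top+g_i\mathbf e_j\mathbf e_j^\top\big).$$
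With (4.2), this gives $\sum_{i<j}\mathbb EX_{ij}^2\preceq2\gamma^2zG\preceq2\gamma^2\kappa I$. By Proposition 1 and the choice of $\gamma$, we have $\|G^{1/2}(\tilde K-K)G^{1/2}\|\le\eta$ with high probability. This is (3.1). ∎

**Proof of Theorems 1 and 2.** *Outer loop.* Suppose that every stage with an admissible pair returns
$$0.95\Delta\le\hat\Delta\le1.15\Delta,\qquad u^\top Mu\le1.15\Delta. \tag{4.3}$$
The first pair is admissible. Using primes for the next stage, we have
$$0.425\Delta\le\Delta'\le0.525\Delta,\qquad0.316\Delta\le\tau'\le0.384\Delta.$$
So $\tau'\le\Delta'\le2\tau'$. If the algorithm has not stopped, then $\tau'\ge0.316\tau>\epsilon z'/7$. Thus all pairs are admissible, and there are $O(\log(n/\epsilon))$ stages.

At termination $\Delta\le\epsilon z$, which implies $\Delta\le2\epsilon\lambda$. By (4.3),
$$u^\top Ku\ge\lambda-0.15\Delta\ge(1-\epsilon)\lambda,\qquad|\hat\lambda-\lambda|\le0.15\Delta\le\epsilon\lambda.$$
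It remains to verify (4.3) and count the cost in each model.

*Product model.* To find $\Lambda$, start from $b_0=\mathbf 1/\sqrt n$ and run $\lceil\log_2n\rceil$ steps of $y_t=\mathrm{Mul}(b_t,1/2)$ and $b_{t+1}=y_t/\|y_t\|$. Every $\|y_t\|$ is at most $3\lambda/2$. Let $v\ge0$ be a unit top eigenvector. Then $v^\top b_0\ge n^{-1/2}$ and $v^\top y_t\ge\lambda v^\top b_t$. If every $\|y_t\|$ were below $\lambda/2$, the overlap would double at each step and exceed $1$. So $\Lambda=2\max_t\|y_t\|$ lies in $[\lambda,3\lambda]$.

In Invert, take $x_t=\mathrm{Solve}(b_t)$ and $y_t=\mathrm{Mul}(x_t,\omega/\kappa)$. Lemma 1 justifies Step 1. It also gives $\|x_t\|\le1.001/\tau$, which justifies Step 2. Lemma 3 now gives (4.3).

One stage makes $O(\sqrt\kappa\log n)$ calls, each with $\delta=\Omega(1/\kappa)=\Omega(\epsilon)$, at price $O(\kappa^2\log(2\kappa)\log n)$. Since $z\le6\lambda$, we have $\kappa\le12\lambda/\Delta$. The gap $\Delta$ decreases geometrically and stays above $\epsilon\lambda/7$. Summing over the stages proves Theorem 1.

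*Density model.* We show by induction that $g_i\le w_i^2\le16g_i$ at the start of each stage. This holds in the first stage, where $1/(2n)\le g_i\le1/n$.

Given this bound, Lemma 2 yields (3.1) with $\eta=0.01$. Thus $z-\lambda_{\max}(\tilde K)\in[0.99\Delta,1.01\Delta]$, and Lemma 3 applies to $(\tilde K,z,0.99\tau)$. Combining it with (3.1) gives (4.3). Next, $M'=M-(\hat\Delta/2)I$ satisfies $0.425M\preceq M'\preceq M$. With (3.1), this gives $0.9\hat g_i\le g_i'\le2.7\hat g_i$. The new weights therefore satisfy the bound.

By Lemmas 2 and 7, each stage uses $\tilde O(n/\epsilon)$ queries, entries and operations. In Step 2 of Invert we multiply by $\tilde K$ exactly.

To implement the queries, build a fresh KDE structure for each tree node in each stage. The nodes have total size $O(n\log n)$. There are at most $2n^2$ possible queries $(i,S)$, so all answers are valid with high probability. Building takes time $\tilde O(dn(n/\epsilon)^p)$, and each query takes time $\tilde O(d(n/\epsilon)^p)$. A union bound over the stages proves Theorem 2. ∎

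**Proof of Theorem 3.** (a) Let $K^{(1)}=I+4\epsilon E_{12}$ and $K^{(2)}=I+4\epsilon E_{34}$. For $x\ge0$ and $\delta\ge4\epsilon$, the answer $(I+4\epsilon E_{12}+4\epsilon E_{34})x$ is valid for both matrices.

For $K^{(1)}$, condition (1.1) requires $2u_1u_2\ge3/4-\epsilon>1/2$. For $K^{(2)}$, it requires $2u_3u_4>1/2$. No unit vector satisfies both. So an algorithm that never uses $\delta<4\epsilon$ fails on one of the two matrices with probability at least $1/2$.

(b) Let $s=\lceil C_1\log n/\epsilon\rceil$ for a large constant $C_1$. Let $r=\lfloor n/s\rfloor$, which is at least $10$ when $C$ is large. The matrix $K$ has $r$ diagonal blocks of size $s$, and the remaining indices are isolated. Inside a block, set
$$K_{ij}=K_{ji}=\frac{1+Y_{ij}}{2s}\qquad(i<j),$$
with independent Bernoulli variables $Y_{ij}$. Their mean is $\pi=1/2+24\epsilon$ in one uniformly chosen *planted* block and $\pi=1/2$ in the others. With a unit diagonal, $K$ is diagonally dominant. Hence it is a kernel matrix, and $\lambda\le2$.

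*The output identifies the planted block.* Let $f=\mathbf 1/\sqrt s$ and $\chi=(1+\pi)/2\ge3/4$. A block equals $(1-\chi/s)I+\chi ff^\top+Z$, where $Z$ is centered. By Proposition 1 and Hoeffding's inequality, with high probability every block satisfies
$$\|Z\|=O\big(\sqrt{\log n/s}\big)\le\tfrac14,\qquad|f^\top Zf|=O\big(\sqrt{\log n}/s\big).$$
For a unit vector $x$ whose component orthogonal to $f$ has length $t$,
$$x^\top(\chi ff^\top+Z)x\le\chi+|f^\top Zf|+2\|Z\|t-t^2/2\le\chi+|f^\top Zf|+2\|Z\|^2.$$
Taking $x=f$ gives the lower bound $\chi-|f^\top Zf|$.

For large $C_1$, the top eigenvalue of each block is thus within $\epsilon$ of $1+\chi$. It is at least $7/4+11\epsilon$ in the planted block and at most $7/4+\epsilon$ elsewhere. A vector satisfying (1.1) therefore has at least $4/5$ of its squared norm on the planted block.

*Density queries can be simulated by entries.* The off-diagonal entries of a block lie in $[1/(2s),1/s]$, and all other entries are known. To answer a weighted query, sample $O(\delta^{-2}\log n)$ unknown entries of the row in proportion to their weights. By Hoeffding's inequality, this estimates the sum within a factor $1\pm\delta/3$ with probability $1-n^{-4}$. Dividing by $1-\delta/3$ gives a valid answer.

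We may assume that the price $Q$ is at most $n^2$. We then obtain an algorithm that reads at most $Q'=O(Q\log n)$ entries and names the planted block with probability at least $0.6$.

*Many entries are needed.* Let $P_k$ be the law of its transcript when block $k$ is planted, and let $P_0$ be the law when none is. Let $Q_k$ count the reads in block $k$, and put $\varrho=24\epsilon\le1/4$. The chain rule gives
$$\mathrm{KL}(P_0\|P_k)\le-\tfrac12\ln(1-4\varrho^2)\,\mathbb E_0Q_k\le3\varrho^2\,\mathbb E_0Q_k.$$
By Pinsker's and Jensen's inequalities,
$$0.6\le\frac1r+\sqrt{\frac{3\varrho^2Q'}{2r}}.$$
Hence $Q'\ge r/(6\varrho^2)=\Omega(n/(\epsilon\log n))$, which proves the claim. ∎

## 5 Conclusion

We determined, up to logarithms, the price of the top eigenvector of a kernel matrix in two access models. It is $\epsilon^{-2}$ with one-sided products and $n/\epsilon$ with density queries and entries. We also showed that adaptive queries reduce the number of one-sided products from $\epsilon^{-1}\log n$ to $\epsilon^{-1/2}\log n$. Whether nonnegativity allows still fewer products remains open.

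## References

- Achlioptas, D., Karnin, Z., and Liberty, E. (2013). Near-optimal entrywise sampling for data matrices. *NeurIPS*.
- Ahmadinejad, A., Jambulapati, A., Saberi, A., and Sidford, A. (2019). Perron-Frobenius theory in nearly linear time. *SODA*.
- Allen-Zhu, Z. (2018). How to make the gradients small stochastically. *NeurIPS*.
- Backurs, A., Indyk, P., Musco, C., and Wagner, T. (2021). Faster kernel matrix algebra via density estimation. *ICML*.
- Bakshi, A., Indyk, P., Kacham, P., Silwal, S., and Zhou, S. (2023). Subquadratic algorithms for kernel matrices via kernel density estimation. *ICLR*.
- Bhattacharjee, R., Musco, C., and Rutkowski, D. (2026). Sublinear time eigenvector approximation via column sampling. arXiv:2608.00840.
- Charikar, M., Kapralov, M., Nouri, N., and Siminelakis, P. (2020). Kernel density estimation through density constrained near neighbor search. *FOCS*.
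- Dwork, C., Naor, M., Pitassi, T., and Rothblum, G. (2010). Differential privacy under continual observation. *STOC*.
- Garber, D., Hazan, E., Jin, C., Kakade, S., Musco, C., Netrapalli, P., and Sidford, A. (2016). Faster eigenvector computation via shift-and-invert preconditioning. *ICML*.
- Hardt, M. and Price, E. (2014). The noisy power method: A meta algorithm with applications. *NeurIPS*.
- Kapralov, M., Lee, Y. T., Musco, C., Musco, C., and Sidford, A. (2014). Single pass spectral sparsification in dynamic streams. *FOCS*.
- Menand, N. and Waingarten, E. (2026). Locally approximating the top eigenvector of bounded entry matrices. arXiv:2607.08556.
- Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- Qu, G. and Li, N. (2018). Harnessing smoothness to accelerate distributed optimization. *IEEE Trans. Control Netw. Syst.*
- Shah, R., Silwal, S., and Xu, H. (2025). Even faster kernel matrix linear algebra via density estimation. arXiv:2510.02540.
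- Spielman, D. and Srivastava, N. (2011). Graph sparsification by effective resistances. *SIAM J. Comput.*
- Spielman, D. and Teng, S.-H. (2014). Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*
- Swartworth, W. and Woodruff, D. (2025). Tight sampling bounds for eigenvalue approximation. *SODA*.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Xu, Z. and Li, P. (2022). Faster noisy power method. *ALT*.
- Ye, H. and Zhang, T. (2021). DeEPCA: Decentralized exact PCA with linear convergence rate. arXiv:2102.03990.

## Appendix A: Proof of Lemmas in Section 4.3

### A.1 Proof of Lemma 3

We follow the overlap with the Perron vector, as do Backurs et al. (2021) and Shah et al. (2025). Let $M_B=zI-B$, and let $v\ge0$ be a unit top eigenvector of $B$.

By construction $r_t\ge0$, $r_t\ge b_t-M_Bx_t$ and $\|r_t\|\le0.002$. Since $\tau\le\Delta_B\le3\tau$,
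$$\Delta_B\,v^\top(x_t+r_t/\tau)\ge v^\top(M_Bx_t+r_t)\ge v^\top b_t,$$
$$\Delta_B\|x_t+r_t/\tau\|\le\Delta_B\|x_t\|+0.006.$$
Suppose $\Delta_B\|x_t\|<0.9$ for all $t$. Then $v^\top b_{t+1}\ge1.1\,v^\top b_t$ at every step. Since $v^\top b_0\ge n^{-1/2}$ and $1.1^{6\ln n}>\sqrt n$, the last overlap exceeds $1$, a contradiction.

So the longest iterate satisfies $0.9\le\Delta_B\|x\|\le\|M_Bx\|\le1.001$. This gives the bounds on $\hat\Delta$. Finally,
$$u^\top M_Bu\le\|M_Bx\|/\|x\|\le1.001\Delta_B/0.9\le1.12\Delta_B.\qquad∎$$

### A.2 Proof of Lemma 4

Let $h^*$ be the constrained minimizer, and put $\Gamma=\phi(0)-\phi^*$ and $H=\sqrt{\Gamma/\alpha}$. Define
$$\zeta_t=Ky_t-\hat y_t,\qquad s_t=h_{t-1}+\frac{h_t-h_{t-1}}q,\qquad\Phi_t=\phi(h_t)-\phi^*+\frac\alpha2\|s_t-h^*\|^2.$$
Strong convexity gives $\Phi_0\le2\Gamma$.

*One step.* The point $h_{t+1}$ is the projection of $y_t-(\nabla\phi(y_t)+\zeta_t)/\beta$ onto the feasible set. Put $D=\beta(y_t-h_{t+1})$. For every feasible $h$, smoothness, strong convexity and optimality of the projection give
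$$\phi(h_{t+1})\le\phi(h)+D^\top(y_t-h)-\frac{\|D\|^2}{2\beta}-\frac\alpha2\|y_t-h\|^2+\zeta_t^\top(h-h_{t+1}). \tag{A.1}$$
Let $\bar s=(1-q)s_t+qy_t$. The definitions imply
$$y_t-(1-q)h_t=q\bar s,\qquad h_{t+1}-(1-q)h_t=qs_{t+1},\qquad s_{t+1}=\bar s-(q/\alpha)D.$$
By the last identity,
$$\frac\alpha2\|s_{t+1}-h^*\|^2=\frac\alpha2\|\bar s-h^*\|^2-qD^\top(\bar s-h^*)+\frac{\|D\|^2}{2\beta}.$$
Add to this (A.1) at $h=h_t$ with weight $1-q$, and (A.1) at $h=h^*$ with weight $q$. All terms in $D$ cancel. Using $\|\bar s-h^*\|^2\le(1-q)\|s_t-h^*\|^2+q\|y_t-h^*\|^2$, we obtain
$$\Phi_{t+1}\le(1-q)\Phi_t+q\zeta_t^\top(h^*-s_{t+1})\le(1-q)\Phi_t+\frac{q\|\zeta_t\|^2}\alpha+\frac q2\Phi_{t+1}.$$
Therefore
$$\Phi_{t+1}\le(1-q/2)\Phi_t+2q\|\zeta_t\|^2/\alpha. \tag{A.2}$$

*Tracking error.* We show by induction that $\|\zeta_t\|\le\omega\alpha H/3$. Suppose this holds before time $t$. Then (A.2) gives $\Phi_i\le2\Gamma$ for all $i\le t$. So $h_i$, $s_i$ and their convex combination $y_i=(h_i+qs_i)/(1+q)$ lie within $2H$ of $h^*$. Since $y_0=0$, for $1\le i\le t$ we get
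$$\|y_i\|\le4H,\qquad\|h_i-h_{i-1}\|=q\|s_i-h_{i-1}\|\le4qH,\qquad\|y_i-y_{i-1}\|\le12qH.$$
Unrolling Step 2 writes $\hat y_t$ as one fresh product plus at most one increment of each length $2^j$ with $j<J$. By (2.1), $\lambda\le\beta$ and $2^Jq\le1$,
$$\|\zeta_t\|\le\beta\delta_0H\Big(4+12\sum_{j<J}2^{(J-j)/2}2^jq\Big)\le33\beta\delta_0H\le\omega\alpha H/3.$$
This completes the induction. Now (A.2) gives $\Phi_T\le2\Gamma e^{-qT/2}+4\omega^2\Gamma/9\le\omega^2\Gamma$.

*Cost.* There are $2T=O(1/q)$ calls to $\mathrm{Mul}$, each with $\delta\ge\delta_0/2$. Since $T=O(2^J)$, there are $O(1)$ fresh products. There are $O(2^{J-j})$ increments of length $2^j$, each of price $O(2^{j-J}\delta_0^{-2})$. The total price is $O((J+1)\delta_0^{-2})$. ∎

### A.3 Proof of Lemma 5

For each $i$ we have $\sum_jK_{ij}\nu_j/\nu_i\le\lambda$, so at most $\lambda/\Delta$ terms exceed $\Delta$. Counting both orientations and the diagonal gives $\sum_in_i\le n+2n\lambda/\Delta\le2nz/\Delta$.

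Since $K\nu\le\lambda\nu$, expanding the squares shows that every $x$ satisfies
$$x^\top Mx\ge\Delta\|x\|^2+\sum_{j<k}K_{jk}\nu_j\nu_k\Big(\frac{x_j}{\nu_j}-\frac{x_k}{\nu_k}\Big)^2. \tag{A.3}$$
Fix $i$ and recall that $1/g_i=\min\{x^\top Mx:x_i=1\}$. If $(i,j)$ is light, then $\Delta\nu_j^2\ge K_{ij}\nu_i\nu_j$. So for $x_i=1$,
$$\Delta x_j^2+K_{ij}\nu_i\nu_j\Big(\frac1{\nu_i}-\frac{x_j}{\nu_j}\Big)^2\ge K_{ij}\nu_i\nu_j\Big[\frac{x_j^2}{\nu_j^2}+\Big(\frac1{\nu_i}-\frac{x_j}{\nu_j}\Big)^2\Big]\ge\frac{K_{ij}\nu_j}{2\nu_i}.$$
Different $j$ use different terms of (A.3). Summing over the light pairs in row $i$ gives $1/g_i\ge(L\nu)_i/(2\nu_i)$.

Thus $\mathrm{diag}(g)L\nu\le2\nu$. As $\nu>0$, the nonnegative matrix $\mathrm{diag}(g)L$ has spectral radius at most $2$. It is similar to the symmetric matrix $\mathrm{diag}(g)^{1/2}L\,\mathrm{diag}(g)^{1/2}$, whose norm is therefore at most $2$. ∎

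### A.4 Proof of Lemma 6

*Size of the partition.* By (4.1), a node that is split at threshold $\theta$ has $\bar N_i(S)>\theta/4$. Nodes of the same depth are disjoint. At each depth, at most $n_i$ split nodes contain a heavy pair of row $i$, and at most $4\sigma_i/\theta$ do not. Hence
$$|\mathcal P_i(\theta)|\le k_0+\ell(n_i+4\sigma_i/\theta).$$
The search for $\theta_i$ ends after $O(\log n)$ trials, because $|\mathcal P_i(\theta)|\le n$.

Let $m_i=\gamma^2/\theta_i^2$, so that $|\mathcal P_i(\theta_i)|\le m_i$. If $\theta_i=\gamma$, then $m_i=1$. Otherwise the threshold $2\theta_i$ was rejected, and
$$\frac{m_i}4<k_0+\ell n_i+\frac{2\ell\sigma_i\sqrt{m_i}}\gamma\le k_0+\ell n_i+\frac{m_i}8+\frac{8\ell^2\sigma_i^2}{\gamma^2}.$$
Rearranging gives the stated bound. The partitions become finer as $\theta$ decreases, so each trial costs $O(|\mathcal P_i(\theta_i)|)$.

*Sampling.* Assign each pair to the endpoint with the smaller threshold, breaking ties by index. It suffices for row $i$ to select each $j$ independently with probability $\pi_j=\min\{1,N_{ij}/\theta_i\}$, and then to discard the pairs not assigned to it. For a singleton piece, read the entry and flip a coin.

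Any other piece $S$ has $\bar N_i(S)\le\theta_i/2$, so $\pi_j\le1/2$ on $S$. A *descent* starts at $S$ and moves to a child with probability proportional to $U_i$, until it reaches a leaf. By (4.1), it reaches $j$ with probability
$$P_j\ge(1+1/\ell)^{-\ell}\,\frac{\bar N_{ij}}{\bar N_i(S)}\ge\frac{2\pi_j}e.$$
The value of $P_j$ is known once $j$ is reached.

Run a $\mathrm{Poisson}(3)$ number of independent descents. The leaves are then hit independently, with probabilities
$$1-e^{-3P_j}\ge1-e^{-2\pi_j}\ge\pi_j.$$
For each leaf that is hit, read its entry and select it with probability $\pi_j/(1-e^{-3P_j})$. This gives exactly the required distribution.

Each descent makes $O(\ell)$ queries. The total number of descents is Poisson with mean at most $3\sum_i|\mathcal P_i(\theta_i)|$. Since this sum is at least $n$, the number is $O(\sum_i|\mathcal P_i(\theta_i)|)$ with high probability. ∎

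### A.5 Proof of Lemma 7

Let $M_{-1}=zI-B$, and let $M_k=M_{-1}+2^k\tau I$ for $k\ge0$. Then $M_{k-1}\preceq M_k\preceq2M_{k-1}$. Call $\psi>0$ a *scaling* of $M_k$ if $M_k\psi>0$. In that case $\mathrm{diag}(\psi)M_k\mathrm{diag}(\psi)$ is diagonally dominant. Proposition 2 then solves systems in $M_k$, with its guarantee in the $M_k$-norm.

The row sums of $B$ are at most $\sqrt nz$. So $\mathbf 1$ is a scaling of $M_k$ for some $k=O(\log n)$.

Suppose we have a scaling of $M_k$. Use its solver, at accuracy $0.1$, as a preconditioner in iterative refinement for $M_{k-1}\psi=\mathbf 1$. Each step shrinks the error in the $M_k$-norm by a factor $0.6$. After $O(\log n)$ steps, $\|M_{k-1}\psi-\mathbf 1\|_\infty\le1/2$, and so $M_{k-1}\psi>0$. By the Neumann series, $M_{k-1}^{-1}$ is nonnegative with positive diagonal, so $\psi>0$ as well. Repeating this $O(\log n)$ times gives a scaling of $M_{-1}$ in time $\tilde O(m+n)$.

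For Step 1 of Invert, solve $M_{-1}x=b_t$ to inverse-polynomial accuracy and take the positive part. The exact solution is nonnegative, so this does not increase the Euclidean error. The residual bound follows from $\|M_{-1}\|\le2z$.

For the diagonal, let $S=\mathrm{diag}(\psi)M_{-1}\mathrm{diag}(\psi)$. Then
$$S=\sum_{i<j}|S_{ij}|(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top+\mathrm{diag}(S\mathbf 1).$$
This gives an explicit factorization $M_{-1}=CC^\top$, where $C$ has $O(m+n)$ nonzeros. For a standard Gaussian vector $\xi$, the vector $M_{-1}^{-1}C\xi$ is Gaussian with covariance $M_{-1}^{-1}$. Averaging its squared coordinates over $O(\log n)$ draws estimates every diagonal entry within $5\%$ with high probability. These entries are at least $1/(2z)$, so solves of inverse-polynomial accuracy keep the total error within $10\%$. ∎
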